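# Does Memorization Require a Long Tail? The Exponential Cost of Not Memorizing on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman's long-tail theory explains the memorization of training labels by the presence of many rare subpopulations. On continuous data it also assumes that the prediction on a training point is coupled with the predictions on the surrounding subpopulation. Some assumption is unavoidable, because a classifier can be edited at finitely many points without changing its error.

We show that the long tail and the coupling can both be dropped when the size of the model is bounded, and we determine how far the conclusion then extends. Consider agnostic learning of classifiers with $d$ sign changes, from $n$ uniformly distributed points of an interval. The least number of labels that a proper learner with excess error $\alpha$ must memorize is $\Theta(d/\alpha)$ when $\alpha\le c/\sqrt{\log(n/d)}$, and it is zero when $\alpha\ge C/\sqrt{\log(n/d)}$. Forbidding memorization therefore raises the sample complexity from $\Theta(d/\alpha^2)$ to $d\cdot\exp(\Theta(1/\alpha^2))$, already for thresholds. The lower bound holds for mislabeled examples alone, and it extends to halfspaces in $\mathbb R^d$ over distributions with a density. Larger models avoid this cost: up to logarithmic factors, $d/\alpha$ sign changes are necessary and sufficient to learn without memorization from a nearly optimal number of examples.

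## 1 Introduction

Feldman [Fel20] measures how much an algorithm $\mathcal A$ memorizes the label of the $i$-th example of a dataset $S$ by
$$\mathtt{mem}(\mathcal A,S,i):=\Pr_{h\sim\mathcal A(S)}[h(x_i)=y_i]-\Pr_{h\sim\mathcal A(S^{\setminus i})}[h(x_i)=y_i],$$
where $S^{\setminus i}$ omits that example. He argues that these scores must be large when many subpopulations are seen only once and their labels cannot be inferred from the other examples.

On a discrete domain, a training point is also a possible test point. On a continuous domain this link disappears, as Section 3 of [Fel20] points out. The rule "to predict on $x$, delete $x$ from the dataset and run $\mathcal A$" has the same error as $\mathcal A$ and memorizes nothing. Feldman restores the link with an assumption on the algorithm, called *subpopulation coupling*. He verifies it for nearest neighbors on well-separated clusters, and for margin maximizers on a mixture whose dimension is about $n^2$.

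This leaves open whether memorization on continuous data is forced, or is a property of particular algorithms. The deletion rule produces a complicated classifier, with an exception at many training points. We ask what happens if the output must be a simple classifier, such as a threshold, a small decision tree or a halfspace, while the algorithm that finds it is arbitrary.

### 1.1 Our contribution

We answer this question for classifiers on a line. The inputs are uniformly distributed, the VC dimension may be as small as two, and the labels are arbitrary. Memorization can be avoided in this setting, but only with exponentially many examples.

Here is the reason. Suppose that a learner must choose one label for a region, based on the average label there. To reach excess error $\alpha$, it must respond to that average with sensitivity about $1/\alpha$. To avoid memorization, it must cancel the effect of every label at that label's own location. The expected prediction then varies across the region, so the classifier must sometimes change sign inside it. The best cancellation is spread over all $\log n$ length scales and uses about $1/(\alpha\log n)$ sign changes in expectation. A learner with no sign changes to spare can misplace one only with probability about $\alpha$. The two quantities balance at $\alpha\approx1/\sqrt{\log n}$.

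#### 1.1.1 Overview

Let $H_d$ be the class of functions $[0,1)\to\{\pm1\}$ with at most $d$ sign changes. It contains the decision trees with $d$ splits and the signs of polynomials of degree $d$. A learner is *proper* if its outputs lie in $H_d$. It is *$\alpha$-accurate* if its expected error is within $\alpha$ of the best error in $H_d$, for every distribution with uniform marginal.

Let $\mathtt{Mem}(\mathcal A)$ be the supremum over these distributions of $\mathbf E\sum_i\max\{\mathtt{mem}(\mathcal A,S,i),0\}$. For a deterministic learner, this sum counts the memorized labels.

**Theorem 1.1.** *There are constants $c,C>0$ such that the following hold for all $d\ge1$, $n\ge2d$ and $\alpha\in(0,1]$.*

*(a) If $\alpha\le c/\sqrt{\ln(n/d)}$, every $\alpha$-accurate proper learner has $\mathtt{Mem}(\mathcal A)\ge cd/\alpha$.*

*(b) If $\alpha\ge C\sqrt{d/n}$, some $\alpha$-accurate proper learner has $\mathtt{Mem}(\mathcal A)\le Cd/\alpha$.*

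*(c) If $\alpha\ge C/\sqrt{\ln(n/d)}$, some $\alpha$-accurate proper learner has $\mathtt{mem}(\mathcal A,S,i)=0$ for every $S$ and $i$.*

Thus the optimal excess error is $\Theta(1/\sqrt{\ln(n/d)})$ without memorization, against the usual $\Theta(\sqrt{d/n})$. A proper learner that attains the usual rate memorizes $\Omega(\sqrt{dn})$ labels once $n/d$ is large enough. When $n/d$ is a large constant, this is a constant fraction of the dataset.

**Mislabeled examples and halfspaces:** The bound in part (a) survives if we count only examples whose labels were flipped by noise (Corollary 3.5). It also holds for every agnostic learner that outputs halfspaces in $\mathbb R^d$, on a distribution with a density (Corollary 3.6).

**Larger models:** An $\alpha$-accurate learner whose outputs have up to $D$ sign changes satisfies
$$\mathtt{Mem}(\mathcal A)\ \ge\ cd/\alpha-CD\ln^2(n/d)$$
(Theorem 2.3). Conversely, $D=O(d/\alpha)$ suffices for zero memorization with $O(d\alpha^{-2}\ln(1/\alpha))$ examples (Theorem 4.1). So the data alone does not force memorization here. It is forced by requiring the model to be both accurate and small.

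**Techniques:** We draw the regression function from a Gaussian prior with equal variance at every scale. Stein's identity then relates accuracy to self-influence, with an error term for each sign change. A direct bound on these terms loses logarithmic factors, because the learner may place its sign changes where the Gaussian field is unusually large. The main step toward the sharp threshold is a nonlinear form of Stein's identity in which every error term is bounded (Lemma 3.4). The matching learner weights each example by the logarithm of its distance from the query point.

### 1.2 Related work

The closest work is [Fel20], whose definition we use and whose predictions were tested in [FZ20]. Assylbekov and Takhanov [AT26] recently corrected a posterior computation in that paper. We do not use the affected results.

Dagan and Feldman [DF20] show that $\gamma$-uniformly stable agnostic learning has sample complexity $\tilde\Theta(d/(\alpha\gamma)+d/\alpha^2)$ in VC dimension $d$. Their lower bound restricts the effect of every example on every prediction, and it allows distributions with atoms. We restrict only the effect of an example on itself, and the marginal is continuous. Under these conditions the term $d/(\alpha\gamma)$ disappears for unrestricted outputs. We show that for proper learners it persists until $\gamma$ is exponentially small (Section 3.4).

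Cheng, Duchi and Kuditipudi [CDK22] and Cheng and Barber [CB26] prove that small training error can be necessary in overparameterized linear regression. There, training predictions are linear in the parameter that determines the test error. A classifier has no such rigidity, as Theorem 1.1(c) shows. Other works prove that accurate models must retain information about their samples or allow them to be traced [BBFST21, ADHLR24, FKL25]. Those conclusions do not bound $\mathtt{mem}$, since the deletion rule stores the whole sample. We know of no earlier matching bounds on label memorization for classification with continuous inputs.

Our use of Stein's identity [Ste81] follows the fingerprinting method [BUV14, DSSUV15], and the Haar argument in Section 2 resembles Roth's method in discrepancy theory [Rot54]. Predictions that ignore their own observation appear as impartial regression mechanisms [CPPS18] and as $\mathcal J$-invariant denoisers [BR19]. Our learner uses the perturbed leader of [KV05], a trace bound in the style of [ALST14], and systematic rounding [Mad49].

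## 2 Memorization by Models of Bounded Size

In this section we relate memorization to derivatives of the learner's expected predictions. We then prove a lower bound that applies to models of every size.

### 2.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $t_+=\max\{t,0\}$. The inner product of functions on $[0,1)$ is $\langle h,\eta\rangle=\int h\eta$, and that of vectors is the usual one. For a vector or step function $f$, $\mathtt{TV}(f)$ is the sum of the absolute values of its jumps.

Let $\mathtt{sc}(h,I)$ be the number of sign changes of $h$ in an interval $I$. This is the largest $k$ such that $h$ alternates in sign on some $k+1$ increasing points of $I$. Let $H_{d,B}$ be the set of vectors in $\{\pm1\}^B$ with at most $d$ sign changes. Its VC dimension is at most $d+1$.

Stein's identity states that $\mathbf E[gF(g)]=\tau^2\,\mathbf E F'(g)$ for $g\sim N(0,\tau^2)$ and Lipschitz $F$. We also use a standard consequence of symmetrization and Dudley's entropy bound for VC classes (see [Ver18, Ch. 8]).

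**Fact 2.1.** *If $Z_1,\dots,Z_B$ are independent, with mean zero and variance at most $2$, then $\mathbf E\max_{h\in H_{d,B}}\langle h,Z\rangle\le C\sqrt{dB}$.*

### 2.2 Problem setup

For measurable $\eta:[0,1)\to[-1,1]$, let $P_\eta$ be the distribution with $x$ uniform, $y\in\{\pm1\}$ and $\mathbf E[y\mid x]=\eta(x)$. The error of $h$ on $P_\eta$ is $(1-\langle h,\eta\rangle)/2$. A learner maps each finite dataset, measurably, to a random classifier. It has *size $D$* if its outputs lie in $H_D$. It is $\alpha$-accurate if, for every $\eta$,
$$\mathbf E_{S\sim P_\eta^n,\ h\sim\mathcal A(S)}\langle h,\eta\rangle\ \ge\ \sup_{h^*\in H_d}\langle h^*,\eta\rangle-2\alpha .$$

With $F_S(x):=\mathbf E_{h\sim\mathcal A(S)}h(x)$, we have
$$\mathtt{mem}(\mathcal A,S,i)=\tfrac12\,y_i\big(F_S(x_i)-F_{S^{\setminus i}}(x_i)\big).\tag{1}$$
For a set $I\subseteq[0,1)$, define
$$\mathtt{Mem}_I(\mathcal A,\eta):=\mathbf E_{S\sim P_\eta^n}\sum_{i:\,x_i\in I}\mathtt{mem}(\mathcal A,S,i)_+ ,$$
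so that $\mathtt{Mem}(\mathcal A)=\sup_\eta\mathtt{Mem}_{[0,1)}(\mathcal A,\eta)$.

### 2.3 From memorization to derivatives

On a very short interval, a label can affect the prediction only by being memorized or by creating a sign change.

**Lemma 2.2.** *Partition an interval $I$ into cells $Q_1,\dots,Q_M$ of length $\ell$. Suppose that $\eta$ equals a constant $\eta_u\in[-\frac12,\frac12]$ on each $Q_u$. Let $z_u$ be a fixed or a uniformly random point of $Q_u$, and let $f_u:=\mathbf E_{S\sim P_\eta^n,\,z_u}F_S(z_u)$. Then $f_u$ is a polynomial in $\eta_1,\dots,\eta_M$, and*
$$\sum_u\Big(\frac{\partial f_u}{\partial\eta_u}\Big)_+\le4\Big(\mathtt{Mem}_I(\mathcal A,\eta)+\mathbf E\,\mathtt{sc}(h,I)+n^2M\ell^2\Big).$$

*Proof.* Given the inputs, the labels are independent and $\Pr[y_i=y]=(1+y\eta(x_i))/2$. Let $S^{i\leftarrow y}$ be $S$ with its $i$-th label set to $y$. Then
$$\frac{\partial f_u}{\partial\eta_u}=\sum_i\mathbf E\Big[\mathbf 1\{x_i\in Q_u\}\sum_{y=\pm1}\frac y2F_{S^{i\leftarrow y}}(z_u)\Big].$$
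If $z_u$ is replaced by $x_i$, the inner sum becomes $\sum_y\mathtt{mem}(\mathcal A,S^{i\leftarrow y},i)$, because the two leave-one-out terms in (1) cancel.

Let $p_u(S)$ be the probability that $h\sim\mathcal A(S)$ is not constant on $Q_u$. The replacement changes the term for $y$ by at most $p_u(S^{i\leftarrow y})$. Both labels have probability at least $1/4$ on $Q_u$. Therefore
$$\Big(\frac{\partial f_u}{\partial\eta_u}\Big)_+\le4\,\mathbf E\Big[\sum_{i:\,x_i\in Q_u}\mathtt{mem}(\mathcal A,S,i)_++N_u\,p_u(S)\Big],$$
where $N_u$ is the number of examples in $Q_u$. Now sum over $u$, using $N_up_u\le p_u+N_u(N_u-1)$, $\mathbf E\sum_up_u\le\mathbf E\,\mathtt{sc}(h,I)$ and $\mathbf EN_u(N_u-1)\le n^2\ell^2$. ∎

### 2.4 The cost of a small model

**Theorem 2.3.** *Let $D\ge d$, $n\ge2d$ and $\sqrt{d/n}\le\alpha\le1$. Every $\alpha$-accurate learner of size $D$ satisfies*
$$\mathtt{Mem}(\mathcal A)\ge cd/\alpha-CD\ln^2(n/d).$$

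*Proof.* Set $L=\lceil2\log_2(n/d)\rceil$, $\sigma=1/(8L)$ and $k=\lfloor(\sigma/(8\alpha))^2\rfloor$. The claim is trivial if $k=0$ or $D>d/\alpha$, so assume otherwise. Then $\sigma^2/(128\alpha^2)\le k\le\sigma^2/(64\alpha^2)$.

Divide $[0,1)$ into $T=dk$ equal tiles and bisect each tile $L$ times. This gives $M=T2^L\ge n^2/d$ cells. For each interval $I$ that is bisected, let $\chi_I$ be $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. With independent standard Gaussians $a_J,g_I$, put
$$\xi=\sigma\Big(\sum_{\text{tiles }J}a_J\mathbf 1_J+\sum_Ig_I\chi_I\Big),$$
and let $\eta$ be $\xi$ clipped to $[-\frac12,\frac12]$. Each $\xi(x)$ has variance at most $1/(32L)$. The Gaussian tail bound gives $\mathbf E\|\xi-\eta\|_1\le e^{-4L}\le\alpha$.

Group the tiles into $d$ runs of $k$ consecutive tiles, and predict on each run the sign of the integral of $\xi$ over it. This classifier lies in $H_d$. Its expected inner product with $\xi$ is $\sqrt{2/\pi}\,\sigma/\sqrt k\ge6\alpha$. Accuracy and two uses of the clipping bound show that the learner's output satisfies $\mathbf E\langle h,\xi\rangle\ge2\alpha$.

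Take $f_u$ from Lemma 2.2, with $z_u$ uniform in its cell, and view it as a Lipschitz function of $\xi\in\mathbb R^M$. The functions $\mathbf 1_J,\chi_I$ form an orthogonal basis of $\mathbb R^M$. We compute the trace of the expected Jacobian in this basis, applying Stein's identity to each coefficient:
$$\begin{aligned}\sum_u\mathbf E\frac{\partial f_u}{\partial\xi_u}&=\sum_J\frac{\mathbf E[a_J\langle h,\mathbf 1_J\rangle]}{\sigma|J|}+\sum_I\frac{\mathbf E[g_I\langle h,\chi_I\rangle]}{\sigma|I|}\\&=\frac T{\sigma^2}\mathbf E\langle h,\xi\rangle+\frac1\sigma\mathbf E\sum_Ig_I\langle h,\chi_I\rangle\Big(\frac1{|I|}-T\Big).\end{aligned}\tag{2}$$
The first term is at least $2\alpha dk/\sigma^2\ge d/(64\alpha)$.

In the last sum, the multiplier of $g_I$ has absolute value at most $1$. It vanishes unless $h$ jumps inside $I$, so only the ancestors of at most $D$ cells contribute. For a fixed set of at most $D$ cells, the sum of $|g_I|$ over their ancestors has mean at most $DL$ and is $\sqrt{DL}$-Lipschitz. There are at most $(eM/D)^D=e^{O(DL)}$ such sets, since $D\le M$ and $k\le n/d$. By Gaussian concentration, the expected maximum over these sets is $O(DL)$. Hence (2) is at least $d/(64\alpha)-O(DL^2)$.

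On the other hand, $\partial f_u/\partial\xi_u\le(\partial f_u/\partial\eta_u)_+$ almost everywhere. Lemma 2.2 therefore bounds (2) by $4(\mathtt{Mem}(\mathcal A)+D+d)$. ∎

## 3 The Sharp Bound for Proper Learners

For $D=d$, Theorem 2.3 forces memorization only when $\alpha\lesssim1/\ln^2(n/d)$. We now reach the true threshold, which proves Theorem 1.1(a).

**Theorem 3.1.** *If $n\ge2d$ and $\alpha\le c/\sqrt{\ln(n/d)}$, every $\alpha$-accurate proper learner has $\mathtt{Mem}(\mathcal A)\ge cd/\alpha$.*

We make two changes to the argument. First we make sign changes expensive in the regions where $\eta$ is random. Then we improve the bound on what each sign change can cancel.

### 3.1 Making sign changes expensive

Divide $[0,1)$ into $d$ equal tiles. On an odd-numbered tile, rescaled to $[0,1)$, define $\eta$ as follows.

| Interval | $[0,.4)$ | $[.4,.45)$ | $[.45,.55)$ | $[.55,.6)$ | $[.6,1)$ |
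|---|---|---|---|---|---|
| $\eta$ | $-1$ | $+1$ | values in $[-\frac12,\frac12]$ | $-1$ | $+1$ |

On even-numbered tiles the four fixed signs are reversed. The middle interval of tile $j$ is its *core* $I_j$. Let $\mu_j$ be the mean of $\eta$ on $I_j$, let $o_j$ be the left endpoint of $I_j$, and define
$$\rho_j(h):=\mathtt{sc}(h,I_j)+|\mu_j|-\mu_jh(o_j).$$
This penalizes $h$ for cutting the core and for giving it the wrong label.

**Lemma 3.2.** *For every such $\eta$, an $\alpha$-accurate proper learner satisfies $\mathbf E\sum_j\rho_j(h)\le80\alpha d$.*

*Proof.* Write $\langle\cdot,\cdot\rangle_j$ for the inner product on the rescaled tile $j$. A single sign change at the better of $.4$ and $.6$ attains the value $.8+|\mu_j|/10$. The orientations alternate, so these choices join into one $h^*\in H_d$.

Let $h\in H_d$ have $s_j$ sign changes in tile $j$. We claim that
$$\langle h^*-h,\eta\rangle_j+.6(s_j-1)\ \ge\ \rho_j(h)/40.\tag{3}$$
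Note that $\rho_j(h)\le s_j+1$. There are four cases.

- If $s_j=0$, then $\langle h,\eta\rangle_j=\pm\mu_j/10$, and the left side is at least $.2$.
- If $s_j\ge2$, the left side is at least $-.2+.6(s_j-1)\ge.2s_j$.
- If $s_j=1$ and the change is in the core, then $\langle h,\eta\rangle_j\le.7+.05$. The left side is at least $.05=2/40$.
- If $s_j=1$ and $h$ is constant on the core, the part outside the core contributes at most $.8$. Hence $\langle h,\eta\rangle_j\le.8+\mu_jh(o_j)/10$, and the left side is at least $\rho_j(h)/10$.

Sum (3) over $j$ and use $\sum_js_j\le d$. This gives $\sum_j\rho_j(h)\le40d\,\langle h^*-h,\eta\rangle$, whose expectation is at most $80\alpha d$. ∎

### 3.2 A bounded form of Stein's identity

Let $\psi=\Phi-\frac12$, where $\Phi$ is the standard normal distribution function. Then $|\psi|\le\frac12$ and $0<\psi'\le\frac12$. On the cells of a core we will set $\eta=\psi(\xi_u)$ for a Gaussian field $\xi$.

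The next lemma, proved in Appendix A, supplies $\xi$ together with a companion field $b$. Apart from a correction for the constant mode, $b$ is a discrete Hilbert transform of $\xi$.

**Lemma 3.3.** *Let $K\ge1$, $M=2K+1$ and $\theta=(1+\sum_{k\le K}1/k)^{-1/2}$. There are centered, jointly Gaussian variables $g,w,\xi_1,\dots,\xi_M,b_0,\dots,b_M$ with the following properties, where $\beta_u:=b_u-b_{u-1}$.*

*(a) $\mathrm{Cov}(\beta_u,\xi_v)=\theta^2\mathbf 1\{u=v\}$ and $\mathrm{Cov}(\beta_u,b_u+b_{u-1})=0$.*

*(b) $b_M=w+\theta g/2$ and $b_0=w-\theta g/2$. Here $g$ is standard, $w$ is independent of $g$, and $\mathrm{Var}\,w\le1$.*

*(c) The mean $\mu=\frac1M\sum_u\psi(\xi_u)$ satisfies $\mathbf E|\mu-\kappa\theta g|\le\theta^2/2$, where $\kappa=1/(2\sqrt\pi)$.*

Stein's identity would pair the predictions with the increments of $b$. The second part of (a) lets us use the increments of the bounded sequence $\psi(b_u)$ instead.

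**Lemma 3.4.** *For every smooth $f:\mathbb R^M\to\mathbb R$ with bounded gradient,*
$$\mathbf E\big[f(\xi)\,(\psi(b_u)-\psi(b_{u-1}))\big]\le\frac{\theta^2}2\,\mathbf E\Big(\frac{\partial f}{\partial\xi_u}\Big)_+ .$$

*Proof.* Let $\tau^2=\mathrm{Var}\,\beta_u$ and $m=(b_u+b_{u-1})/2$. By (a), $\beta_u$ is independent of the vector consisting of $m$, the $\xi_v$ with $v\ne u$, and $\xi_u-\theta^2\beta_u/\tau^2$. Condition on this vector. Then $f(\xi)=F(\beta_u)$ for a function with $F'=(\theta^2/\tau^2)\,\partial f/\partial\xi_u$. Also
$$\psi(b_u)-\psi(b_{u-1})=\Lambda(\beta_u),\qquad\Lambda(t):=\psi(m+t/2)-\psi(m-t/2).$$

The function $\Lambda$ is odd, and $0\le\Lambda(t)\le t/2$ for $t\ge0$. Put $F^+(t)=\int_0^t(F')_+$. For both signs of $t$ we have $(F(t)-F(0))\Lambda(t)\le tF^+(t)/2$. Since $\mathbf E\Lambda(\beta_u)=0$, Stein's identity gives
$$\mathbf E[F(\beta_u)\Lambda(\beta_u)]\le\tfrac12\mathbf E[\beta_uF^+(\beta_u)]=\tfrac{\tau^2}2\,\mathbf E\,(F'(\beta_u))_+ .$$
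Substitute the formula for $F'$ and remove the conditioning. ∎

### 3.3 Proof of Theorem 3.1

As $K$ grows, $\theta$ decreases to zero, and consecutive values differ by a factor of less than two. For small $c$ we can therefore choose $K$ with $40000\,\alpha\le\theta\le80000\,\alpha$. We have $\ln M\ge\theta^{-2}-2$. Taking $c$ small enough thus also ensures $\theta\le1/480$ and $M\ge(n/d)^2$.

Divide each core into $M$ equal cells and set $\eta=\psi(\xi_u)$ on its $u$-th cell. Use an independent copy of the field for each core. All expectations below include the choice of $\eta$.

Fix a core $I_j$, and let $z_u$ be the left endpoint of its $u$-th cell, so that $z_1=o_j$. Put $m_j=\mathbf E\,\mathtt{Mem}_{I_j}(\mathcal A,\eta)$ and $r_j=\mathbf E\rho_j(h)$. We bound the quantity
$$Z:=\mathbf E\sum_{u=1}^Mh(z_u)\big(\psi(b_u)-\psi(b_{u-1})\big)$$
from both sides.

*Upper bound.* Given all the Gaussian variables, $h(z_u)$ has the mean $f_u$ of Lemma 2.2. Condition on the other cores and apply Lemma 3.4 to each $f_u$. Then use $\psi'\le\frac12$ and Lemma 2.2 with $\ell=1/(10dM)$. Since $n^2M\ell^2\le1$ and $\mathtt{sc}(h,I_j)\le\rho_j(h)$, we obtain
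$$Z\le\theta^2(m_j+r_j+1).\tag{4}$$

*Lower bound.* Let $\Gamma=\psi(b_M)-\psi(b_0)$. By summation by parts, the sum inside $Z$ equals
$$h(z_1)\Gamma+\sum_{u<M}\big(h(z_{u+1})-h(z_u)\big)\big(\psi(b_M)-\psi(b_u)\big).$$
This is at least $h(z_1)\Gamma-2\,\mathtt{sc}(h,I_j)$, wherever the sign changes are placed.

By Lemma 3.3(b), $\Gamma$ has the sign of $g$, and $|\Gamma|\le\theta|g|/2$. When $|w|\le1$ and $|g|\le2$, we also have $|\Gamma|\ge\psi'(2)\,\theta|g|$. Hence
$$\mathbf E|\Gamma|\ \ge\ \theta\,\psi'(2)\,\Pr[|w|\le1]\;\mathbf E\big[|g|\mathbf 1\{|g|\le2\}\big]\ \ge\ \theta/40 .$$
The map $t\mapsto|t|-h(z_1)t$ is positively homogeneous and $2$-Lipschitz. Lemma 3.3(c) therefore gives
$$\mathbf E\big[|\Gamma|-h(z_1)\Gamma\big]\le\frac\theta2\,\mathbf E\big[|g|-h(z_1)g\big]\le\frac1{2\kappa}\Big(\mathbf E\big[|\mu_j|-h(z_1)\mu_j\big]+\theta^2\Big).$$
As $1/(2\kappa)=\sqrt\pi<2$, these estimates yield
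$$Z\ge\theta/40-2\theta^2-2r_j.\tag{5}$$

Combining (4) and (5), we get $\theta^2m_j\ge\theta/40-3\theta^2-3r_j$. Sum over the cores and apply Lemma 3.2:
$$\theta^2\sum_jm_j\ \ge\ d\Big(\frac\theta{40}-3\theta^2-240\alpha\Big)\ \ge\ \frac{d\theta}{80}.$$
Thus $\mathtt{Mem}(\mathcal A)\ge\sum_jm_j\ge d/(80\theta)\ge cd/\alpha$. ∎

### 3.4 Extensions

**Mislabeled examples:** Call $(x,y)$ *mislabeled* under $P_\eta$ if $y\,\eta(x)<0$.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, there is an $\eta'$ with $|\eta'|\ge3/4$ everywhere such that, under $P_{\eta'}$, the expected sum of $\mathtt{mem}_+$ over the mislabeled examples is at least $cd/\alpha$.*

*Proof.* The proof of Theorem 3.1 gives an $\eta$ for which the examples in the cores contribute at least $cd/\alpha$. Cut the cells into tiny pieces. On each piece independently, set $\eta'=\pm3/4$ with mean $\eta$. Each sign has probability at least $1/6$. Outside the cores let $\eta'=\eta$.

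As the pieces shrink, the probability that two examples share one tends to zero. On the event that none do, the dataset has the same law as under $P_\eta$. Given such a dataset, each example in a core is mislabeled with probability at least $(1/6)(1/8)/(3/4)=1/36$. The scores depend only on the dataset, so the claim holds on average over $\eta'$. ∎

**Linear classifiers:** A small perturbation of the moment curve transfers the bound to $\mathbb R^d$. The proof is in Appendix B.

**Corollary 3.6.** *Let $n\ge2d$ and $\alpha\le c/\sqrt{\ln(n/d)}$. Suppose that $\mathcal A$ outputs affine halfspaces in $\mathbb R^d$, and that its expected error is within $\alpha$ of the best halfspace whenever the marginal has a density. Then $\mathbf E\sum_i\mathtt{mem}(\mathcal A,S,i)_+\ge cd/\alpha$ for some such distribution.*

**Limited memorization:** A learner is *$\gamma$-memorization limited* [Fel20] if all its scores are at most $\gamma$. Such a learner has $\mathtt{Mem}(\mathcal A)\le\gamma n$. If it is also proper and $\alpha$-accurate, with $n\ge2d$, then Theorem 3.1 gives
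$$n\ \ge\ d\cdot\min\Big\{\frac c{\alpha\gamma},\ e^{c/\alpha^2}\Big\}.$$
Both terms are needed. The proper stable learner of [DF20], with a fixed dummy example in place of a deleted one, uses $\tilde O(d/(\alpha\gamma)+d/\alpha^2)$ examples. The learner of the next section uses $de^{C/\alpha^2}$ examples, even for $\gamma=0$.

## 4 Learning Without Memorization

We now construct a learner whose scores vanish on every dataset.

**Theorem 4.1.** *Let $\varepsilon\in(0,\frac12]$, let $R\ge2$ be an integer, and let $n\ge2dR\,\varepsilon^{-2}\ln(1/\varepsilon)$. There is a $C\varepsilon$-accurate learner of size at most*
$$d+2+\frac{Cd}{\varepsilon\ln R}$$
*with $\mathtt{mem}(\mathcal A,S,i)=0$ for every $S$ and $i$. If $\ln R\ge\varepsilon^{-2}$, the learner can be made proper.*

To obtain Theorem 1.1(c), take $\varepsilon=2/\sqrt{\ln(n/d)}$ and $R=\lceil(n/d)^{1/4}\rceil$. The conditions hold once $n/d$ exceeds an absolute constant, and below that constant the claim is trivial. Taking $R=2$ instead gives size $O(d/\varepsilon)$ from $O(d\varepsilon^{-2}\ln(1/\varepsilon))$ examples.

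### 4.1 Ingredients

We first need an average that ignores one entry and changes slowly as that entry moves. Let $\omega(r)=\sum_{i=1}^r1/(i-\frac12)$. Then $\omega(0)=0$ and $\omega(R)\ge\max\{2,\ln R\}$.

**Lemma 4.2.** *For $Y\in[-1,1]^R$, let $v=\frac1R\sum_uY_u$ and*
$$a_u=\frac1{R\,\omega(R)}\sum_{u'}\omega(|u-u'|)\,Y_{u'}.$$
*Then $a_u$ does not depend on $Y_u$. Moreover, $|a_u-v|\le2/\omega(R)$ and $\mathtt{TV}(a)\le\pi/\omega(R)$.*

*Proof.* The first claim holds because $\omega(0)=0$. The second follows from
$$\sum_{|z|<R}\big(\omega(R)-\omega(|z|)\big)=\sum_{i=1}^R\frac{2i-1}{i-1/2}=2R.$$

For every integer $z$ we have $\omega(|z+1|)-\omega(|z|)=1/(z+\frac12)$. These numbers are the Fourier coefficients of $\pi\mathrm i\,e^{-\pi\mathrm it}$ on $(0,1)$, so convolution with them has $\ell_2$ operator norm $\pi$. This is a form of Hilbert's inequality. The increments of $a$ thus have $\ell_2$ norm at most $\pi\sqrt R/(R\,\omega(R))$, and Cauchy–Schwarz gives the last claim. ∎

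Next we need a base learner with small total sensitivity. Let $\zeta\in\mathbb R^B$ have independent coordinates with density $e^{-|t|}/2$. Define
$$G(v):=\mathbf E\Big[\arg\max_{h\in H_{d,B}}\langle h,v+\zeta\rangle\Big],\qquad\lambda_j(v):=\frac{\partial G_j}{\partial v_j}(v).$$

**Lemma 4.3.** *For every $v\in\mathbb R^B$:*

*(a) $0\le\lambda_j(v)\le1$, and changing $v_j$ by $t$ multiplies $\lambda_j$ by at most $e^{|t|}$;*

*(b) $\sum_j\lambda_j(v)\le C\sqrt{dB}$;*

*(c) $\langle G(v),v\rangle\ge\max_{h\in H_{d,B}}\langle h,v\rangle-C\sqrt{dB}$.*

*Proof.* Let $\hat h$ be the maximizer, which is almost surely unique. We have $\hat h_j=\mathrm{sign}(v_j+\zeta_j-\tau_j)$, where $\tau_j$ depends only on the other coordinates of $v+\zeta$. Integrating over $\zeta_j$ gives
$$\lambda_j(v)=\mathbf E\,e^{-|\tau_j-v_j|}=\mathbf E\big[\hat h_j\,\mathrm{sign}(\zeta_j)\big].$$
The first expression proves (a). The second proves (b), by Fact 2.1. For (c), take expectations in $\langle\hat h,v\rangle\ge\langle h,v\rangle+\langle h,\zeta\rangle-\langle\hat h,\zeta\rangle$ and use Fact 2.1 again. ∎

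Finally, we turn a mean prediction into a random classifier.

**Lemma 4.4.** *Every $f\in[-1,1]^m$ is the mean of a random sign vector with at most $\mathtt{TV}(f)/2+2$ sign changes. If $\|f\|_\infty\le\frac12$ and $\mathtt{TV}(f)\le d/2$, then $d$ sign changes suffice.*

*Proof.* Write $(f+1)/2=U-W$, with $U,W$ nondecreasing and $\mathtt{TV}(U)+\mathtt{TV}(W)=\mathtt{TV}(f)/2$. For $t$ uniform in $[0,1)$, the number $\lfloor U_u+t\rfloor-\lfloor W_u+t\rfloor$ lies in $\{0,1\}$ and has mean $(f_u+1)/2$. As $u$ varies, it changes at most $\mathtt{TV}(U)+\mathtt{TV}(W)+2$ times. This proves the first claim, and also the second when $d\ge3$.

For $d\le2$, write
$$f_u=\frac{f_1+f_m}2+\sum_{k<m}\frac{f_{k+1}-f_k}2\,\mathrm{sign}(u-k-\tfrac12).$$
The absolute values of the coefficients sum to at most $1$. Since $H_{1,m}$ is closed under negation, $f$ lies in its convex hull. ∎

### 4.2 Proof of Theorem 4.1

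Divide $[0,1)$ into $B=d\lceil\varepsilon^{-2}\rceil$ equal blocks, and divide each block into $R$ equal cells. This grid is used for datasets of every size. Let $Y_{j,u}$ be the average label in cell $u$ of block $j$, or $0$ if the cell is empty. Applying Lemma 4.2 to block $j$ gives numbers $v_j$ and $a_{j,u}$. For $x$ in cell $(j,u)$, define
$$\tilde F_S(x):=G_j(v_1,\dots,v_{j-1},\,a_{j,u},\,v_{j+1},\dots,v_B).$$
This value does not depend on the examples in the cell of $x$. By (1), a learner whose mean prediction is a fixed multiple of $\tilde F_S$ has all scores equal to zero.

*Size.* View $G(v)$ as a step function, and let $\Delta=\tilde F_S-G(v)$. We have $|a_{j,u}-v_j|\le1$. Over this range, Lemma 4.3(a) shows that $G_j$ is $3\lambda_j(v)$-Lipschitz in its $j$-th argument. On block $j$, therefore, $|\Delta|\le6\lambda_j(v)/\omega(R)$, and the variation of $\Delta$ is at most $3\pi\lambda_j(v)/\omega(R)$. Add the jumps between blocks and use Lemma 4.3(b). For every dataset,
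$$\mathtt{TV}(\Delta)\le\frac{Cd}{\varepsilon\ln R},\qquad\|\Delta\|_\infty\le\frac6{\ln R},\qquad\|\Delta\|_1\le C\varepsilon.\tag{6}$$
Also $\mathtt{TV}(G(v))\le2d$ and $|\tilde F_S|\le1$. Lemma 4.4 now gives a learner of the stated size whose mean is $\tilde F_S$.

*Properness.* Suppose that $\ln R\ge\varepsilon^{-2}$. Let $\delta=C'\varepsilon$ for a large constant $C'$. By (6), $\Delta/\delta$ satisfies the second part of Lemma 4.4, so it is a mixture of members of $H_d$. So is $G(v)$, and hence so is
$$\frac{\tilde F_S}{1+\delta}=\frac1{1+\delta}\,G(v)+\frac\delta{1+\delta}\cdot\frac\Delta\delta .$$
The proper learner samples from this mixture. The factor $1+\delta$ does not depend on $S$.

*Accuracy.* Let $\bar\eta_j$ be the mean of $\eta$ on block $j$. Let $v_j^\circ$ be the expectation of $v_j$ given the number of examples in each cell. A cell is empty with probability at most $e^{-n/(BR)}\le\varepsilon$, so $\mathbf E|v_j^\circ-\bar\eta_j|\le\varepsilon$. Given the counts, the differences $v_j-v_j^\circ$ are independent and centered, with variance at most $1$. Fact 2.1 gives
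$$\mathbf E\max_{h\in H_{d,B}}|\langle h,v-\bar\eta\rangle|\le\varepsilon B+C\sqrt{dB}\le C\varepsilon B.$$

Every member of $H_d$ agrees with a block-constant member of $H_d$ outside at most $d$ blocks. These blocks have total length at most $\varepsilon^2$. Together with Lemma 4.3(c), this yields
$$\mathbf E\langle G(v),\eta\rangle\ge\sup_{h\in H_d}\langle h,\eta\rangle-C\varepsilon.$$
Passing to $\tilde F_S$ loses at most $\|\Delta\|_1$, and dividing by $1+\delta$ loses at most $\delta$. Both are $O(\varepsilon)$. ∎

### 4.3 The matching bound below the threshold

*Proof of Theorem 1.1(b).* Let $m=C'd/\alpha^2\le n$, for a large constant $C'$. Keep each example independently with probability $m/n$. Fix an enumeration of the right-continuous members of $H_d$ with rational breakpoints. Output the first one that minimizes the error on the kept examples.

Let $k$ be the number of kept examples. The standard VC bound gives excess error at most $C\,\mathbf E\sqrt{d/(k+1)}\le C\sqrt{d/m}\le\alpha$.

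Adding an example that the current minimizer classifies correctly leaves the minimizer unchanged. Hence all scores are nonnegative, and the positive parts can be dropped. The expected total score is then the expectation over $k$ of
$$k\cdot\big(\text{expected test error with }k-1\text{ examples}-\text{expected training error with }k\text{ examples}\big).$$
For $k\ge1$, both errors are within $C\sqrt{d/k}$ of the best error in $H_d$. The total is therefore at most $C\,\mathbf E\sqrt{dk}\le C\sqrt{dm}=O(d/\alpha)$. ∎

**Noiseless labels:** The lower bounds need the agnostic setting. Consider the rule that predicts the label of the nearest example strictly to the left of $x$, or $+1$ if there is none, and stops changing sign after $d+1$ changes. It has size $d+1$ and zero scores. Suppose that the labels come from a member of $H_d$. Then a test point can be misclassified only if it is the leftmost of the $n+1$ points in its constant piece. By symmetry, the error is at most $(d+1)/(n+1)$.

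## 5 Discussion

The long-tail theory attributes memorization to rare subpopulations. We have described a second cause. To hide the influence of each label on its own prediction, a model needs more sign changes than it needs for accuracy. Limiting the size of an accurate model can therefore force memorization that a larger model would avoid.

For proper learners on the line, our bounds match up to constants, which we have not tried to optimize. Two gaps remain. For larger models, Theorem 2.3 allows each sign change to cancel $O(\ln^2(n/d))$ units of memorization, while Theorem 4.1 achieves order $\ln R$. Also, our learner without memorization is randomized and uses the known marginal. We do not know whether a proper one exists for every unknown continuous marginal, or what the optimal rate is for halfspaces under the uniform distribution in higher dimensions.

## A Proof of Lemma 3.3

Let $g$ and $g_k,g_k'$, for $1\le k\le K$, be independent standard Gaussians. Put $t_u=u/M$, $x_u=(u-\frac12)/M$ and
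$$c_k=\frac{\sqrt k}{M\sin(\pi k/M)}\le\frac1{2\sqrt k}.$$
Define
$$\xi_u=\theta\Big(g+\sum_kk^{-1/2}\big(g_k\cos2\pi kx_u+g_k'\sin2\pi kx_u\big)\Big),$$
$$b_u^\circ=\theta\Big(\big(t_u-\tfrac12\big)g+\sum_kc_k\big(g_k\sin2\pi kt_u-g_k'\cos2\pi kt_u\big)\Big).$$
Finally, let $r=\frac1M\sum_v(x_v-\frac12)\xi_v$ and $b_u=b_u^\circ-r$. The choice of $\theta$ makes each $\xi_u$ standard.

**(a)** Taking differences gives
$$\beta_u=\frac\theta M\Big(g+2\sum_k\sqrt k\,\big(g_k\cos2\pi kx_u+g_k'\sin2\pi kx_u\big)\Big).$$
Since $M=2K+1$,
$$\mathrm{Cov}(\beta_u,\xi_v)=\frac{\theta^2}M\Big(1+2\sum_k\cos\frac{2\pi k(u-v)}M\Big)=\theta^2\mathbf 1\{u=v\}.$$

Next, $\mathrm{Var}\,b_u^\circ=\theta^2\big((t_u-\frac12)^2+\sum_kc_k^2\big)$. Therefore
$$\mathrm{Cov}(\beta_u,b_u^\circ+b_{u-1}^\circ)=\mathrm{Var}\,b_u^\circ-\mathrm{Var}\,b_{u-1}^\circ=\frac{2\theta^2}M\big(x_u-\tfrac12\big)=\mathrm{Cov}(\beta_u,2r).$$
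This proves the second identity.

**(b)** Take $w=-\theta\sum_kc_kg_k'-r$. The formulas for $b_0$ and $b_M$ follow from the definitions. Since $\sum_v(x_v-\frac12)=0$, the variable $w$ does not involve $g$. Each of its two terms has standard deviation at most $\frac12$. For the first this follows from $c_k^2\le1/(4k)$, and for $r$ it follows from the triangle inequality.

**(c)** For a standard Gaussian $\xi_u$, we have $\mathbf E\psi'(\xi_u)=\kappa$ and $\mathrm{Var}\,\psi(\xi_u)=1/12$. The odd function $q(t)=\psi(t)-\kappa t$ thus has Hermite components only in degrees at least three, and its variance is at most $1/12$. It follows that $\mathbf E[q(\xi_u)q(\xi_v)]\le V_{uv}^2/12$, where
$$V_{uv}=\mathrm{Cov}(\xi_u,\xi_v)=\theta^2\Big(1+\sum_k\frac1k\cos\frac{2\pi k(u-v)}M\Big).$$
By orthogonality of the cosines,
$$\frac1{M^2}\sum_{u,v}V_{uv}^2=\theta^4\Big(1+\sum_k\frac1{2k^2}\Big)\le2\theta^4.$$
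Also $\frac1M\sum_u\xi_u=\theta g$, so $\mu-\kappa\theta g=\frac1M\sum_uq(\xi_u)$. Its second moment is at most $\theta^4/6$, which proves (c). ∎

## B Proof of Corollary 3.6

Let $\nu(t)=(t,t^2,\dots,t^d)$. For $\varepsilon>0$, let $P_\eta^\varepsilon$ be the law of $(\nu(t)+\varepsilon z,y)$, where $(t,y)\sim P_\eta$ and $z$ is independent and uniform in the unit ball. Its marginal has a density.

Define a learner $\mathcal A^\varepsilon$ on the line as follows. It replaces each input $t_i$ by $\nu(t_i)+\varepsilon z_i$ and runs $\mathcal A$ to obtain $h$. It then draws a fresh $z$ and outputs $t\mapsto h(\nu(t)+\varepsilon z)$. This is a threshold of a polynomial of degree at most $d$, so $\mathcal A^\varepsilon$ is proper. Its expected error on $P_\eta$ equals that of $\mathcal A$ on $P_\eta^\varepsilon$.

The class $H_d$ has a finite $\alpha$-net, in disagreement probability, consisting of signs of nonzero polynomials of degree at most $d$. For each of them, the perturbation changes the prediction of the corresponding halfspace with probability $o(1)$ as $\varepsilon\to0$. Hence $\mathcal A^\varepsilon$ is $3\alpha$-accurate for all small $\varepsilon$. Theorem 3.1 gives $\mathtt{Mem}(\mathcal A^\varepsilon)\ge c'd/\alpha$ for an absolute constant $c'>0$.

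It remains to compare the scores of the two learners. In the leave-one-out term for example $i$, the fresh $z$ can be replaced by $z_i$ without changing the expectation. In the other term, this replacement matters only if the boundary of $h$ passes within $\varepsilon$ of $\nu(t_i)$.

Any $d+1$ distinct points of the curve $\nu$ are affinely independent. So, with probability $1-o(1)$ over the inputs, every hyperplane passes within $\varepsilon$ of at most $d$ of the points $\nu(t_i)$. By convexity of $t\mapsto t_+$, uniformly in $\eta$,
$$\mathtt{Mem}_{[0,1)}(\mathcal A^\varepsilon,\eta)\le\mathbf E_{S\sim(P_\eta^\varepsilon)^n}\sum_i\mathtt{mem}(\mathcal A,S,i)_++d+o(1).$$
For small enough $c$ we have $c'/\alpha\ge4$, so the additive terms are absorbed and the claim follows. ∎
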